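# PARALLEL UNMASKING UNDER REFINEMENT: EVERY OUTPUT ERROR CURVE IS POSSIBLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Splitting a batch of a parallel decoder costs one model call and gives some tokens more context. With exact conditionals, this never increases the order-labelled KL through which batch schedules are usually analyzed. We ask whether it can worsen the distribution that the decoder actually outputs. It can, by the largest possible amount: on an explicit mixture of Reed–Solomon laws, moving one token into a call of its own raises the total variation error from nearly zero to nearly one. We then show that output error obeys no ordering at all among multi-call time grids. Prescribe an error in $[0,1]$ for each of finitely many grids with at least two calls. One full-support target over three symbols realizes all these errors to any accuracy, under uniformly random positions and exact conditionals. For example, up to any fixed budget, equal batching can be accurate exactly when the number of calls is prime. The same target works for fixed batch sizes and for the standard masked diffusion sampler.

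## 1 INTRODUCTION

A masked diffusion model samples all tokens of a batch independently, given the tokens already revealed (Austin et al., 2021; Sahoo et al., 2024). The usual remedy for the resulting error is to make more calls. Anonymous (2026) uses this principle when padding a minimax schedule to its full budget, since an inserted boundary cannot raise any schedule load. That paper also separates the *labelled* risk, which measures KL for each reveal order and then averages, from the *output* risk, which mixes the orders first. On large vocabularies the two have the same normalized worst case for each deterministic schedule. Its experiments then use output risk to select schedules for particular targets. For a fixed target and a perfect predictor, can one more call make the output worse, and what does the error of one schedule imply about another?

Most existing theory controls the labelled risk, which has an exact formula and decreases under refinement (Li & Cai, 2025; Lavenant & Zanella, 2025; Chen et al., 2026). Direct output bounds decay with the number of calls, but a decreasing bound does not make the error decrease (Hayakawa et al., 2025; Liang et al., 2026). The closest work shows that mixing over orders can help. Errors of two orders can cancel (Asadov et al., 2026), random schedules can outperform deterministic adaptive ones (Li et al., 2026), and the two risks can have different round complexities (Wu, 2026). A deliberately inexact predictor can also offset batching error (Amin et al., 2026), as can a generator with its own latent noise (Hoogeboom et al., 2026). These comparisons change the risk, the position rule, or the predictor. We fix all three and change only the boundaries. To our knowledge, neither a failure of refinement nor a description of the possible error curves was known in this setting.

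The idea is that an exact oracle can detect that it is being run in parallel. An independently sampled batch is often very unlikely under the target. The next conditionals are then set by whichever part of the target best explains that batch, however small its mass. We design such parts to recognize the earlier boundaries and to steer the sampler toward the bulk of the target or away from it.

We make three contributions.

- **One call can destroy an accurate sampler.** For an explicit target of length $n$, two calls have error $O(n^{-1/3})$, while a three-call refinement has error $1-O(n^{-1/3})$.
- **Every error table occurs.** Over three symbols, the output errors of finitely many multi-call time grids can be prescribed independently. Where the prescribed error is zero, the output KL is small as well.
- **Output rankings are unstable.** Any two tables are realized by targets arbitrarily close in total variation.

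## 2 Background and Motivation

**Refinement helps each order separately.** Fix the reveal order. Splitting a batch lets its second part condition on its first part, which lowers expected log loss under the target. The output law, however, is a mixture over orders. Improving every member of a mixture need not improve the mixture, because their errors may have been cancelling.

**The sampler visits contexts that the target rarely produces.** Suppose the target consists of many independent pairs whose two tokens tend to agree. Pairs that fall inside the first batch lose this tendency, so the resulting context is exponentially atypical. A posterior computed from atypical data concentrates on the component closest in KL (Berk, 1966), and it can be very sensitive to components of small prior mass (Owhadi et al., 2015). Our construction uses this known sensitivity. The difficulty is that a light component must explain the context *better* than the bulk does, yet lead the sampler to output the bulk.

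**A counterexample leaves room for weaker laws.** The error might still be unimodal, or two accurate budgets might certify those between them. The way to exclude all such statements is to realize every curve. Results of this form are known for GMRES (Greenbaum et al., 1996) and for generalization error (Chen et al., 2021), by unrelated methods.

## 3 From batch boundaries to output laws

**Schedules and risks.** Let $p$ be a law on $\mathcal X^n$. A *context* $y$ is a partial assignment, and $p(y)$ is the probability of agreeing with it. A schedule $\mathcal N$ cuts a uniform permutation $\pi$ of the positions into consecutive batches. Each token of a batch is drawn independently from its exact conditional $p_i(\cdot\mid y)$, where $y$ is the context before the call. Write $q_{\pi,\mathcal N}$ for the law given the order, and $Q_{\mathcal N}=\mathbb E_\pi q_{\pi,\mathcal N}$ for the output law. The labelled and output risks are

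$$E_{\mathcal N}=\mathbb E_\pi D_{\rm KL}(p\|q_{\pi,\mathcal N}),\qquad \widetilde E_{\mathcal N}=D_{\rm KL}(p\|Q_{\mathcal N}).$$

A schedule $\mathcal N'$ *refines* $\mathcal N$ if it contains all of its boundaries. Convexity of KL and the argument of Section 2 then give

$$\widetilde E_{\mathcal N'}\le E_{\mathcal N'}\le E_{\mathcal N}\le E_{\text{one call}}=\widetilde E_{\text{one call}}.\tag{1}$$

A single call is therefore always worst in output KL, and we compare schedules with at least two calls.

**Time grids.** A *grid* is a nonempty set $T=\{\theta_1<\dots<\theta_{K-1}\}\subset(0,1)$. Put $\theta_0=0$ and $\theta_K=1$. A grid defines two $K$-call samplers.

- The *counted* sampler cuts the uniform order after $\lfloor\theta_a n\rfloor$ tokens. This is the sampler of Anonymous (2026).
- The *timed* sampler gives each position an independent uniform time in $(0,1)$. Call $a$ fills the positions with times in $(\theta_{a-1},\theta_a]$. This is the standard masked diffusion sampler.

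We write $Q_T$ for the output law of either. Refinement is inclusion of grids.

**Steering by one component.** If $p$ is a mixture and a component $D$ has posterior weight at least $1-\delta$ given $y$, then

$$p_i(\cdot\mid y)\ge(1-\delta)\,D_i(\cdot\mid y)\quad\text{for every hidden }i.\tag{2}$$

When $\delta$ is small compared with the reciprocal of the batch size, the call behaves as though the target were $D$.

## 4 An explicit failure of refinement

Let $G\ge3$, $g=G^2$, $n=G^3$, and $b=g-1$. Take a prime power $q\ge g$. Split the positions into $G$ blocks of size $g$, and label the positions of each block by distinct elements of $\mathbb F_q$.

To sample from $p$, draw a uniform set of $n-b$ positions and let $d_l\ge1$ be its count in block $l$. Fill the blocks independently, evaluating a uniform polynomial of degree below $d_l$ on block $l$. Each block is thus a Reed–Solomon law, the witness used by Chen et al. (2026) and Anonymous (2026). Here the dimensions are random and have a fixed sum.

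**Theorem 4.1 (One extra call).** For this target, with schedules written as batch sizes,

$$\boxed{\ \mathrm{TV}\big(p,Q_{(n-b,\,b)}\big)\le\frac Gq\le\frac1G,\qquad \mathrm{TV}\big(p,Q_{(n-b-1,\,1,\,b)}\big)\ge1-O(1/G).\ }\tag{3}$$

Both bounds hold for every choice of conditionals at contexts of probability zero.

**Why two calls succeed.** The first batch has independent uniform values. To explain them, each $d_l$ must typically be at least the number of positions revealed in block $l$. Both vectors sum to $n-b$, so they are equal and the remaining tokens are determined. The random order has sampled the latent dimensions with exactly the right law.

**Why three calls fail.** One token earlier, one dimension is still unassigned. The extra call usually misses the block that holds it. The last batch then samples a shared degree of freedom independently at several positions. Appendix A gives the proof.

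## 5 Arbitrary error tables

### 5.1 The main result

**Theorem 5.1 (Every table occurs).** Let $\Theta\subset(0,1)$ be finite, let $\tau$ be any function from the nonempty subsets of $\Theta$ to $[0,1]$, and let $\epsilon>0$. For all sufficiently large $n$ there is a full-support law $p$ on $\mathbb F_3^n$ such that, for both samplers,

$$\boxed{\ \big|\mathrm{TV}(p,Q_T)-\tau(T)\big|\le\epsilon\quad\text{for every nonempty }T\subseteq\Theta.\ }\tag{4}$$

Moreover, $D_{\rm KL}(p\|Q_T)\le\epsilon$ whenever $\tau(T)=0$. For any two tables on $\Theta$, the two targets can be chosen within total variation $\epsilon$ of each other.

In particular, errors can rise and fall in any pattern along a chain of refinements. Taking $\Theta$ to contain all fractions with denominator at most $M$ gives the following case.

**Corollary 5.2 (Every curve for equal batching).** For any $\tau_2,\dots,\tau_M\in[0,1]$ and $\epsilon>0$, there is a full-support ternary target on which $K$ equal batches have total variation error within $\epsilon$ of $\tau_K$, for all $2\le K\le M$.

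This is consistent with convergence as $K\to\infty$ for a fixed target, because the length here grows with $M$.

### 5.2 The construction

**The bulk is simple.** Almost all of the mass lies in a law $P_\gamma$ made of $r$ independent pairs and some independent uniform tokens. Each pair agrees with probability $\gamma$, slightly above $1/3$. Pairs inside the first batch agree with probability $1/3$, so the bulk explains that context poorly. Light components, which we call *guides*, take over.

**Why independent draws can create correlation.** Suppose the oracle knows that a pair is $(x,y)$ or $(y,x)$ with $x\ne y$. The two tokens never agree under this law, yet independent draws from its marginals agree half of the time. A guide supplies such a two-cell *hint* for each pair. By mixing hint types, it can have agreement rate $b$ while parallel sampling produces a higher rate $\alpha$. The guide matches the deficient context through $b$, and the sampler's own error makes up the deficit through $\alpha$.

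**Why the guides know the schedule.** Let $\beta$ be the agreement rate among pairs complete at time $\theta$. At the next boundary $\theta'$, the rate is

$$t^2\beta+2t(1-t)\,b+(1-t)^2\alpha,\qquad t=\theta/\theta'.\tag{5}$$

The three terms count pairs with two, one, or no tokens revealed by time $\theta$. A guide can choose $\alpha$ so that (5) equals $\gamma$ at $\theta'=1$, or it can deliberately fall short. If another boundary comes first, the rate is still below $\gamma$ and a new guide takes over. Small changes in $b$ make this rate identify the entire history.

**Why the oracle knows the hints but the output does not show them.** A guide is a weighted list of entries. Each entry specifies all hints and the sums of many disjoint $k$-token *checks*. The length and weights are chosen so that the first entry consistent with the context receives almost all posterior mass. This resembles rejection sampling from a shared list (Harsha et al., 2010).

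The entry is selected by a fraction $\theta^k$ of the checks. It affects only checks with at most one hidden token, a fraction at most $k\theta^{k-1}$. Its detectability is governed by the *square* of that fraction, which is much smaller than $\theta^k$ for large $k$. A soft-covering argument in the spirit of Wyner (1975) and Han & Verdú (1993) then shows that the list leaves no trace. Different schedules can therefore use different guides and still produce the same output law. Appendices B–E give the proof.

## 6 Conclusion

For labelled risk, an additional boundary never hurts. For the output law, one additional boundary can turn a nearly exact sampler into a nearly singular one, and the total variation errors of finitely many multi-call grids are asymptotically unconstrained. By (1), a small labelled risk certifies every refinement of a schedule. A small output risk gives no such certificate.

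The targets are designed and rely on exact conditionals at rare contexts, so we make no claim about how often trained models behave this way. The lengths in Theorem 5.1 are very large and are not optimized. Our hints need three symbols, and we do not know whether the theorem holds for two.

## REFERENCES

H. Amin, M. Yin, and R. Khanna. Simple diffusion language models are more effective few-step generators than reported. arXiv:2609.33947, 2026.

Anonymous. Parallel unmasking under unknown dependence: Exact minimax batching. Submission to ICLR 2027, 2026.

D. Asadov et al. How much dependency can a marginal rule see? Total correlation in diffusion LM parallel decoding. arXiv:2611.31990, 2026.

J. Austin, D. D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37(1), 1966.

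L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. *COLT*, 2026.

A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17(3), 1996.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3), 1993.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

S. Hayakawa, Y. Takida, M. Imaizumi, H. Wakaki, and Y. Mitsufuji. Distillation of discrete diffusion through dimensional correlations. *ICML*, 2025.

E. Hoogeboom, D. Ruhe, J. Heek, T. Mensink, and T. Salimans. Beyond single tokens: Distilling discrete diffusion models via discrete MMD. arXiv:2603.20155, 2026.

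H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

D. Li, B. Jin, and X. Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335, 2026.

G. Li and C. Cai. Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. arXiv:2505.21400, 2025.

Y. Liang, Z. Tan, N. Shroff, and Y. Liang. Sharp convergence rates for masked diffusion models. arXiv:2602.22505, 2026.

H. Owhadi, C. Scovel, and T. Sullivan. Brittleness of Bayesian inference under finite information in a continuous world. *Electronic Journal of Statistics*, 9(1), 2015.

S. S. Sahoo et al. Simple and effective masked diffusion language models. arXiv:2406.07524, 2024.

T. Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

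## A PROOF OF THE EXPLICIT FAILURE

The *rank* of a partial assignment on a block is the least $d\ge0$ such that it agrees with a polynomial of degree below $d$. Extending an assignment cannot lower its rank. Uniform values on $c\ge1$ positions have rank $c$ with probability $1-1/q$.

Let $R$ be the sum of the block ranks of a complete sequence. Under $p$, every block has rank $d_l$ with probability $(1-1/q)^G$, independently of $d$. In that case $R=n-b$. Since every $d_l\ge1$, all marginals of $p$ are uniform.

**Two calls.** Let $c_l$ be the first batch's count in block $l$, so that $c$ has the same law as $d$. With probability $(1-1/q)^G$, independently of $c$, the revealed ranks equal $c$. The posterior then requires $d_l\ge c_l$ for every $l$, hence $d=c$. The second call outputs the interpolating polynomials.

Conditional on this event, the output has law $p$ conditioned on all ranks equalling $d$. The two laws therefore share a part of mass $(1-1/q)^G\ge1-G/q$.

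**Three calls.** The first call leaves $g$ positions hidden. Their count $H_l$ in block $l$ is hypergeometric with mean $G$. Outside an event of probability $Ge^{-\Omega(G)}+G/q$, every $H_l$ lies in $[2,2G]$ and every revealed rank equals $c_l=g-H_l$. Assume this, and let $f_l$ be the interpolants.

The possible dimension vectors exceed $c$ by one in exactly one block. The posterior is thus a mixture over $l$, with some weights $\lambda_l$, of the following laws. Every block other than $l$ follows its interpolant. Block $l$ follows $f_l+Zh_l$, where $Z$ is uniform in $\mathbb F_q$ and $h_l$ is the monic polynomial of degree $c_l$ vanishing at the revealed labels. Note that $h_l$ is nonzero at every hidden label.

The second call departs from the interpolants with probability at most $\sum_l\lambda_lH_l/g\le2/G$. If it does not depart, the new posterior is a mixture of laws of the same form and the point mass on the interpolants. In the last call, each token is then independently either copied from its interpolant or drawn uniformly.

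If all tokens are copied, $R=n-b-1$. If block $l$ contains a uniformly drawn token, it has rank $g$ with probability $1-1/q$, and then $R\ge n-b-1+H_l>n-b$. Hence the output has $R=n-b$ with probability at most

$$2/G+(G+1)/q+Ge^{-\Omega(G)}=O(1/G).$$

Under $p$ this probability is at least $1-1/G$, which proves Theorem 4.1. ∎

## B PAIRS AND HINTS

Let $\nu_\beta$ be the law on $\mathbb F_3^2$ that is uniform on the diagonal with probability $\beta$ and uniform off it otherwise. These are exactly the laws invariant under relabelling the three symbols. Their marginals are uniform, and $\nu_{1/3}$ is the uniform law.

A *hint* is a set of two cells of $\mathbb F_3^2$ in different rows and different columns. For $1/3\le b\le\alpha\le1/2$, define a law $\mu_{b,\alpha}$ on hints. Draw a uniform ordering $(x,y,z)$ of $\mathbb F_3$, and choose a hint from the table.

| Hint | Probability | Agreement of a uniform cell | Agreement of independent row and column |
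|---|---|---|---|
| $\{(x,x),(y,y)\}$ | $b$ | $1$ | $1/2$ |
| $\{(x,y),(y,x)\}$ | $4\alpha-1-b$ | $0$ | $1/2$ |
| $\{(x,y),(y,z)\}$ | $2-4\alpha$ | $0$ | $1/4$ |

The probabilities are nonnegative and sum to one.

**Lemma B.1 (Hints).** A hint drawn from $\mu_{b,\alpha}$ has the following properties.

1. It contains a given cell $u$ with probability $2\nu_b(u)$. It meets a given row or column with probability $2/3$.
2. Conditional on meeting a given row or column, its cell there has the corresponding conditional law of $\nu_b$.
3. Independent uniform choices among its two rows and its two columns have joint law $\nu_\alpha$.

*Proof.* By relabelling invariance and the table, a uniform cell of the hint has law $\nu_b$. A hint has two cells and at most one in any row or column, which gives (1) and (2). In (3) the agreement probability is $(4\alpha-1)/2+(2-4\alpha)/4=\alpha$. ∎

## C RECORDING THE SCHEDULE

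Put $\gamma=\frac13+\frac16(1-\max\Theta)^2$. A *history* $v$ is a nonempty set $T_v\subseteq\Theta$, together with a coin in $\{0,1\}$ for each of its times except the last. Let $\theta_v=\max T_v$, and let $i(v)\ge1$ be the position of $\theta_v$ in the increasing order of $\Theta$. For a coin $c$ and a later time $\theta'\in\Theta$, the *child* $(v,c,\theta')$ attaches $c$ to $\theta_v$ and appends $\theta'$. The set $V$ of histories is finite.

We assign parameters recursively. A history with a single time has $\beta_v=1/3$. Given $\beta_v\in[1/3,\gamma)$, choose $b_v\in[\beta_v,\gamma)$ and set

$$F_{v,c}(t)=t^2\beta_v+2t(1-t)b_v+(1-t)^2\alpha_{v,c}.$$

Here $\alpha_{v,1}=b_v$, and $\alpha_{v,0}$ is defined by $F_{v,0}(\theta_v)=\gamma$. The child $(v,c,\theta')$ receives $\beta=F_{v,c}(\theta_v/\theta')$.

These parameters stay in range. Since $\beta_v\le b_v<\gamma$, we have $\alpha_{v,0}>b_v$. Since $\gamma-\frac13\ge(1-\theta_v)^2(\alpha_{v,0}-\frac13)$, we have $\alpha_{v,0}\le\frac12$. The function $F_{v,0}$ is strictly decreasing on $[0,1]$, and $F_{v,1}\le b_v$. Every child therefore has $\beta\in[1/3,\gamma)$, and

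$$F_{v,0}(\theta_v)=\gamma,\qquad F_{v,1}(\theta_v)<\gamma.\tag{6}$$

Write $\kappa(x\|y)$ for the KL divergence between Bernoulli laws.

**Lemma C.1 (Each history prefers its own guide).** There are $\zeta>0$ and choices of $b_v$, depending only on $\Theta$, with the following property. For every $v$, the number

$$\theta_v^2\,\kappa(\beta_v\|b_v)+i(v)\zeta$$

is strictly less than $\theta_v^2\kappa(\beta_v\|\gamma)$. It is also strictly less than $\theta_v^2\kappa(\beta_v\|b_u)+i(u)\zeta$ for every $u\ne v$ with $\theta_u\ge\theta_v$.

*Proof.* The parameters are continuous in the offsets $b_v-\beta_v$, and zero offsets give $\beta_v<\gamma$ for all $v$. Hence there are $\zeta,\eta>0$ such that all offsets in $[0,\eta]$ give

$$b_v<\gamma,\qquad\theta_v^2\kappa(\beta_v\|\gamma)>(|\Theta|+1)\zeta,\qquad\kappa(\beta_v\|b_v)<\zeta.$$

This settles the comparison with $\gamma$ and with every later time.

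For equal times, process $\Theta$ in increasing order. We keep the values of $\beta$ already assigned at any one time distinct. Initially there is one assigned value at each time.

When time $\theta$ is reached, all its histories have their values of $\beta$. Because these are distinct, all sufficiently small offsets give $\kappa(\beta_v\|b_v)<\kappa(\beta_v\|b_u)$ for $u\neq v$ at that time. Choose such offsets one at a time.

The $\beta$ of a child of $v$ is affine in $b_v$. With $t=\theta/\theta'\in(\theta,1)$, its slope is $1-t^2$ for $c=1$ and $2(1-t)(t-\theta)/(1-\theta)$ for $c=0$. Both are nonzero. The two children of $v$ at the same time differ because $\alpha_{v,0}>\alpha_{v,1}$. Avoiding finitely many values of $b_v$ therefore preserves distinctness. ∎

## D THE GUIDES

### D.1 Definitions

Fix $k\ge2$ so large that

$$2k^2(\theta/\theta')^{k-2}\le1\quad\text{for all }\theta<\theta'\text{ in }\Theta\cup\{1\}.\tag{7}$$

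All limits are as $L\to\infty$, and constants may depend on $\Theta$ and $\tau$. Put

$$r=\lfloor L^{4/5}\rfloor,\qquad\Delta=L^{3/5},\qquad\sigma=L^{1/10}.$$

Then $\sqrt L=o(\Delta)$, $\sigma\Delta=o(r)$, and $r=o(L)$.

There are $m=2r+|V|kL$ positions. They form $r$ pairs and, for each history, $L$ checks of $k$ positions each. A pair or check is *complete* in a context if all its positions are revealed.

Let $P_\beta$ make the pairs independent with law $\nu_\beta$, and all other tokens independent and uniform. Let $P_{\beta,\theta}$ be the law of the context obtained by revealing each position of such a sample independently with probability $\theta$. For a law $P$ and a context $y$ with $|y|$ revealed positions, write $P[y]=3^{|y|}P(y)$. The law of large numbers gives, for $Y\sim P_{\beta,\theta}$ and fixed $b\in(0,1)$,

$$\frac1r\log P_b[Y]\to\theta^2\big(\kappa(\beta\|1/3)-\kappa(\beta\|b)\big)\quad\text{in probability}.\tag{8}$$

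A random *entry* $E$ for history $v$ consists of

- a coin $c$ with $\Pr(c=1)=\tau(T_v)$;
- given $c$, one independent hint from $\mu_{b_v,\alpha_{v,c}}$ for each pair;
- an independent uniform vector $z\in\mathbb F_3^L$.

Let $D_E$ be uniform on the sequences in which every pair lies in its hint and check $l$ of $v$ sums to $z_l$ for every $l$. The entry *fits* $y$ if $D_E(y)>0$.

Suppose $y$ has $C$ complete checks of $v$, has $h$ half-revealed pairs, and has complete pairs with values $u_1,\dots,u_f$. By Lemma B.1, a random entry fits $y$ with probability

$$\varphi_v(y)=3^{-C}(2/3)^h\prod_{a\le f}2\nu_{b_v}(u_a)>0,$$

whatever its coin. Every fitting entry has $D_E[y]=3^C(3/2)^h(9/2)^f$. Therefore

$$D_E[y]=\mathbf 1\{E\text{ fits }y\}\,\frac{P_{b_v}[y]}{\varphi_v(y)}.\tag{9}$$

For $Y\sim P_{\beta_v,\theta_v}$, the variable $-\log\varphi_v(Y)$ is a sum of $L+r$ independent, bounded, nonnegative terms. Its mean $I_v$ satisfies

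$$0\le I_v-\theta_v^kL\log3=O(r),\qquad \Pr\big(|\log\varphi_v(Y)+I_v|\le\Delta\big)\to1.\tag{10}$$

For each $v$, independently draw an infinite list $E_{v,1},E_{v,2},\dots$ of independent entries. Put $J_v^-=e^{I_v-2\Delta}$ and $J_v^+=e^{I_v+2\Delta}$. Let $w_{v,j}$ be the probability weights on $1\le j\le J_v^+$ proportional to $\max\{j,J_v^-\}^{-\sigma}$. Define the measure

$$W=P_\gamma+e^{-L}P_{1/3}+\sum_{v\in V}e^{-i(v)\zeta r}D_v,\qquad D_v=\sum_{j\le J_v^+}w_{v,j}D_{E_{v,j}}.\tag{11}$$

A context $y$ is *clear for $v$* if the first entry of $v$'s list that fits $y$ appears in (11), and its term contributes at least $1-L^{-2}$ of $W(y)$.

### D.2 One entry takes over

**Lemma D.1.** If $Y\sim P_{\beta_v,\theta_v}$ is independent of the lists, then $Y$ is clear for $v$ with probability $1-o(1)$.

*Proof.* Each of the following statements holds with probability $1-o(1)$. Write $\varphi=\varphi_v(Y)$, and let $j_*$ be the first fitting index.

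*The first fitting entry.* Given $Y$, the index $j_*$ is geometric with parameter $\varphi$. Hence $1/\log L\le\varphi j_*\le\log L$, and (10) gives $J_v^-\le j_*\le J_v^+$. The normalizing sum of the weights is at most $3(J_v^-)^{1-\sigma}$, so $w_{v,j_*}\ge e^{-I_v-4\sigma\Delta}/3$. By (9) and (10),

$$w_{v,j_*}D_{E_{v,j_*}}[Y]\ge e^{-o(r)}P_{b_v}[Y].\tag{12}$$

*Later entries of the same list.* By (9), all fitting entries have the same likelihood, so only their weights matter. Put $\xi=\sigma^{-1/2}$. Another fit occurs in $(j_*,(1+\xi)j_*]$ with conditional probability at most $\xi\log L=o(1)$. The expected weight of the fits beyond this interval, relative to $w_{v,j_*}$, is at most

$$\varphi\sum_{j>(1+\xi)j_*}(j_*/j)^\sigma\le2(\log L)(1+\xi)^{1-\sigma}=e^{-\Omega(\sqrt\sigma)}.$$

By Markov's inequality their relative weight is at most $L^{-3}$.

*Histories with earlier times.* Let $\theta_u<\theta_v$. The context has $\theta_v^kL-o(L)$ complete checks of $u$. By (10),

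$$J_u^+\varphi_u(Y)\le\exp\big(-(\theta_v^k-\theta_u^k)L\log3+o(L)\big)\to0.$$

So no entry of $D_u$ fits, and $D_u(Y)=0$.

*All remaining terms.* By (9), $\mathbb E(D_u[Y]\mid Y)=P_{b_u}[Y]$. Markov's inequality gives $D_u[Y]\le e^\Delta P_{b_u}[Y]$. Now (8), (12), and Lemma C.1 show that the term of $E_{v,j_*}$ exceeds, by a factor $e^{\Omega(r)}$, both the term $P_\gamma$ and the term of each $u\ne v$ with $\theta_u\ge\theta_v$. Its contribution to $W[Y]$ is at least $e^{-O(r)}$, so it also exceeds the term $e^{-L}P_{1/3}$ by a factor $e^{\Omega(L)}$. ∎

### D.3 The list leaves no trace

Fix $v$, write $\theta=\theta_v$, and take $\theta'>\theta$ in $\Theta\cup\{1\}$. Put $t=\theta/\theta'$.

A *guided step* from a context $Y$ selects the first entry $E$ of $v$'s list that fits $Y$. It reveals each hidden position independently with probability $(\theta'-\theta)/(1-\theta)$. It draws the new tokens independently from the one-coordinate conditionals of $D_E$ given $Y$. Its outcome is $O=(c,Y')$, the coin of $E$ and the new context.

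**Lemma D.2.** Let $Y\sim P_{\beta_v,\theta}$ be independent of the lists.

1. Averaged over the lists, $\Pr(c=1)=\tau(T_v)$, and given $c$ we have $Y'\sim P_{F_{v,c}(t),\,\theta'}$.
2. The joint law of the lists and $O$ is within $o(1)$ in total variation of the product of their laws.

*Proof of (1).* Given $Y$, the selected entry is a random entry conditioned to fit. Its coin keeps its law. Given the coin, the hints are independent, each conditioned on its own pair. The values $z_l$ at incomplete checks remain independent and uniform.

By Lemma B.1, a half-revealed pair is completed according to $\nu_{b_v}$, and a hidden pair is drawn from $\nu_{\alpha_{v,c}}$. A pair complete in $Y'$ thus has law $\nu_{F_{v,c}(t)}$. Half-revealed pairs in $Y'$ have uniform values. Distinct pairs are independent given $c$.

In a check of $v$ with exactly one hidden token, that token is determined by the uniform value $z_l$. Every other hidden check token is drawn uniformly. So all revealed check tokens are uniform and independent of each other, of the reveal times, of the coin, and of the pairs.

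*Proof of (2).* Only $v$'s list matters. Write $\varphi=\varphi_v(Y)$, and let $j$ be the selected index. Given $Y$, the index is independent of the selected entry. It is therefore geometric with parameter $\varphi$ even given $(Y,O)$.

Given $(Y,O,j)$, the density of the list with respect to its prior is

$$H_{Y,j}=f_Y(E_{v,j})\prod_{i<j}\frac{\mathbf 1\{E_{v,i}\text{ does not fit }Y\}}{1-\varphi},$$

where $f_Y$ is the density of the selected entry given $(Y,O)$.

Let $B_Y$ be the set of checks of $v$ that are complete in $Y'$ and had at most one hidden token in $Y$. The density $f_Y$ has a factor $3\cdot\mathbf 1\{z_l=\text{the observed sum}\}$ for each $l\in B_Y$, and does not otherwise depend on $z$. Its remaining factor concerns the coin and hints. This factor is at most $e^{O(r)}$, since each of their atoms has prior probability at least $e^{-O(r)}$.

Call $(Y,j)$ *regular* if $|\log\varphi+I_v|\le\Delta$ and $\varphi j\le\log L$. For a fixed outcome and list, let $Z$ be the average of $\mathbf 1_{\rm regular}H_{Y,j}$ over the law of $(Y,j)$ given $O$. Then $Z$ is a lower bound on the density of the joint law with respect to the product law. Under the product law, $\mathbb EZ=\Pr(\text{regular})=1-o(1)$. It suffices to prove $\mathbb EZ^2\le1+o(1)$, for then $Z\to1$ in $L^1$.

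Expand $Z^2$ using copies $(Y,j)$ and $(\tilde Y,\tilde j)$ that are independent given $O$. By the proof of (1), given $O$, each check token revealed in $Y'$ belongs to each copy independently with probability $t$. Assume both copies are regular, and integrate over the list one entry at a time.

*Entries before both indices.* Let $d$ be the smaller of the two counts of checks of $v$ complete in one copy but not the other. Each count is binomial with parameters $L$ and $\theta^k(1-t^k)$. An entry fits both copies with probability at most $3^{-d}\min\{\varphi,\tilde\varphi\}$. For large $L$, each entry before both indices thus contributes

$$\frac{\Pr(\text{fits neither})}{(1-\varphi)(1-\tilde\varphi)}\le1+2\cdot3^{-d}\min\{\varphi,\tilde\varphi\}.$$

The product of these factors is at most $\exp(2\cdot3^{-d}\log L)$. This is always at most $L^2$, and it is $1+o(1)$ outside an event of probability $e^{-\Omega(L)}$.

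*Distinct indices.* If $j<\tilde j$, entry $j$ contributes at most $1/(1-\tilde\varphi)=1+o(1)$, and each later entry contributes one. The case $j>\tilde j$ is symmetric. The total contribution of distinct indices is at most $1+o(1)$.

*Equal indices.* Given the contexts, $j=\tilde j$ has probability at most $\tilde\varphi\le e^{-I_v+\Delta}$. The common entry contributes at most $3^{|B_Y\cap B_{\tilde Y}|}e^{O(r)}$. Checks belong to this intersection independently, each with probability

$$\theta'^k\big(t^k+kt^{k-1}(1-t)\big)^2\le k^2t^{k-2}\theta^k\le\theta^k/2,$$

by (7). Hence $\mathbb E\,3^{|B_Y\cap B_{\tilde Y}|}\le e^{\theta^kL}$. By (10), equal indices contribute at most

$$L^2\exp\big(-(\log3-1)\theta^kL+\Delta+O(r)\big)=o(1).$$

This proves the second-moment bound. ∎

## E PROOF OF THE MAIN RESULT

**The guided run.** Fix a grid $T\subseteq\Theta$ and consider the timed sampler on $m$ positions. The *guided run* fills its first batch uniformly and starts at the history $\{\min T\}$. It then takes guided steps through the later times of $T$ and finally to time $1$. At each boundary it moves to the child indicated by the selected coin.

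Its first context has law $P_{1/3,\min T}$, independently of the lists. Apply Lemma D.2 inductively. At each boundary, up to $o(1)$ in total variation, the history $v$ and the context are independent of all lists, and the context has law $P_{\beta_v,\theta_v}$ given $v$. By Lemma D.1, every context is clear for its history with probability $1-o(1)$.

The last history has $T_v=T$. By (6) and Lemma D.2, the output is asymptotically independent of the lists, with law

$$M_T=(1-\tau(T))P_\gamma+\tau(T)M_T'.$$

Here $M'_T$ is a mixture of laws $P_\beta$, with $\beta$ ranging over a fixed finite subset of $[1/3,\gamma)$. Counting agreeing pairs distinguishes $M_T'$ from $P_\gamma$, so

$$\mathrm{TV}(P_\gamma,M_T)\to\tau(T).\tag{13}$$

For fixed lists, let $\widetilde Q_T(x)$ be the probability that the guided run sees only clear contexts and outputs $x$. We have shown that $\mathbb E\|\widetilde Q_T-M_T\|_1\to0$. There are finitely many grids, so we can fix lists and positive numbers $\delta=\delta_L\to0$ such that

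$$\|\widetilde Q_T-M_T\|_1\le\delta^2\quad\text{for every }T.\tag{14}$$

**The target.** To control KL, we trim the bulk slightly. If $\tau(T)=0$, then (14) shows that the set $\{x:\widetilde Q_T(x)<(1-\delta)P_\gamma(x)\}$ has $P_\gamma$-mass at most $\delta$. Remove these sets and their translates by constant sequences, and call the remainder $A$.

The law $P_\gamma$ is invariant under these translations. Hence $P_\gamma(A)=1-o(1)$, and $P_\gamma(\cdot\mid A)$ has exactly uniform marginals. Let $p$ be (11) with $P_\gamma$ replaced by $\mathbf 1_AP_\gamma$, normalized to mass one. Then

$$p=(1-\lambda)P_\gamma(\cdot\mid A)+\lambda p',\qquad\lambda=O(e^{-\zeta r}),\qquad\min_xp(x)\ge e^{-O(L)},\tag{15}$$

for some law $p'$. In particular, $p$ has full support and $\mathrm{TV}(p,P_\gamma)=o(1)$.

**The exact sampler follows the guided run.** By (15), each marginal of $p$ is at least $1-L^{-2}$ times the uniform law. Trimming the bulk only raises the posterior weight of an entry. So at every clear context, (2) holds for the selected entry with error $L^{-2}$.

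Multiplying over the $m$ tokens and summing over trajectories gives

$$Q_T(x)\ge(1-L^{-2})^m\,\widetilde Q_T(x)=(1-o(1))\,\widetilde Q_T(x)\quad\text{for all }x,\tag{16}$$

because $m=O(L)$. Together with (14), this gives $\mathrm{TV}(Q_T,M_T)\to0$. Equations (13) and (15) now give $\mathrm{TV}(p,Q_T)\to\tau(T)$.

**Output KL.** Suppose $\tau(T)=0$. By (16) and the definition of $A$, we have $Q_T\ge(1-o(1))P_\gamma(\cdot\mid A)$ pointwise. Every one-coordinate conditional of $p$ is at least $\min_xp(x)$, so $\min_xQ_T(x)\ge e^{-O(L^2)}$. Convexity of KL and (15) give

$$D_{\rm KL}(p\|Q_T)\le o(1)+\lambda\cdot O(L^2)=o(1).$$

**All large lengths and both samplers.** Fix $L$ so that all the errors above are below $\epsilon/2$. Append $n-m$ independent uniform tokens. They are sampled exactly and affect no other conditional, so the errors of the timed sampler are unchanged.

For the counted sampler, the batch indices of the original $m$ positions converge in law, as $n\to\infty$, to those of the timed sampler. Its output law on these positions therefore converges to the timed output law, which has full support. Both total variation and KL converge. This proves (4) and the KL claim for all large $n$.

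Finally, the layout and $P_\gamma$ depend only on $\Theta$ and $L$. For two tables, use the same sufficiently large $L$ and $n$. Both targets are then within $\epsilon/2$ of the same padded law $P_\gamma$, which completes the proof of Theorem 5.1. ∎
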